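# The price of limited stop-loss reinsurance under dependence uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer reinsures $n$ non-negative integrable risks with known marginals and unknown dependence. Premiums preserve the stop-loss order and are subject to a budget. The objective is the worst-case Value-at-Risk (VaR) or Range-Value-at-Risk (RVaR) of retained losses plus premiums. Fadina et al. (2025) proved that limited stop-loss treaties are optimal for two risks with continuous quantile functions under VaR. We determine how far this extends. For two risks under RVaR, $k$ layers per line are optimal within the factor $1+1/(4k-2)$. For every $k$, this is the best constant valid for all marginals, premium principles and RVaR parameters; for limited stop-loss it is $3/2$. For any number of risks, limited stop-loss is optimal within the factor $2$. This is best possible for every $n\ge3$, under VaR at every level and under RVaR as its averaging window shrinks. Finally, for a fixed RVaR other than VaR and Expected Shortfall, no fixed number of layers is optimal in all two-risk problems with a budget, even with expected value premiums.

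**Keywords:** Optimal reinsurance; Dependence uncertainty; Limited stop-loss; Value-at-Risk; Range-Value-at-Risk; Convolution bounds.

## 1 Introduction

Reinsurance is commonly traded in layers, and much of the theory since Borch (1960) and Arrow (1963) explains why. For a single risk, Chi and Tan (2013) show that one layer, that is, a limited stop-loss treaty, is optimal under VaR and Expected Shortfall (ES) for premium principles that preserve the stop-loss order. Bäuerle and Glauner (2018) obtain layers in reinsurance networks under VaR and, with further assumptions, under RVaR.

With several lines of business, the dependence between the risks is often unknown. Cheung et al. (2014) study the resulting min-max problem for convex risk measures, where the worst case is comonotonic. Fadina et al. (2025) treat VaR and RVaR, with general premiums and a budget. They find that limited stop-loss is optimal for two risks under VaR, for any number of risks under ES, and for mutually exclusive tails. Otherwise they restrict the shapes of both the marginal tails and the treaties. They explicitly leave out two general risks under RVaR.

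The shape restrictions come from the convolution bounds of Blanchet et al. (2025), which are exact only for special marginals. Boonen et al. (2025) use similar restrictions for Pareto-optimal reinsurance. Liu et al. (2025) obtain a further RVaR bound, which is exact for increasing tail densities. To our knowledge, the possible loss from using limited stop-loss without such restrictions has not been determined.

In this paper we compute the supremum of the ratio between the best limited stop-loss value and the optimal value. Table 1 gives the answer.

| Risk measure | $n=2$ | Each $n\ge3$ |
|---|---|---|
| ES | 1 | 1 |
| VaR | 1 | **2** |
| RVaR | **3/2** | **2** |

*Table 1: Supremum of the ratio over marginals, premium principles and budgets, and for RVaR also over the length of the averaging window. Bold entries are proved here. The others are due to Fadina et al. (2025), who assume continuous quantile functions for VaR.*

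For two risks we also find the exact constant $1+1/(4k-2)$ for any number $k$ of layers per line. All these constants are approached with one exponential premium principle on every line, without a binding budget. Our upper bounds also show that the finite-dimensional program of Fadina et al. (2025) remains valid up to a factor $2$ when all shape assumptions are dropped.

The main tool is a sharp inequality for the sum of a non-negative increasing and a non-negative decreasing function. It compares the smallest integral over sets of a given measure with the smallest integral over unions of $k$ intervals. Its proof uses systematic sampling (Madow, 1949). The passage from intervals to layers extends the crossing argument of Chi and Tan (2013) and Fadina et al. (2025). The factor $2$ uses a balancing argument familiar from scheduling (Hsu, 1984) and risk aggregation (Embrechts et al., 2015).

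Section 2 describes the model. Section 3 treats any number of risks, and Section 4 treats two risks under RVaR. Section 5 gives examples with expected value premiums, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model description and notation

On an atomless probability space, let $X_1,\dots,X_n$ be non-negative losses with distributions $F_1,\dots,F_n$ and finite means. Write $\mathcal E_n(\mathbf F)$ for the set of random vectors with these marginals. Ceded loss functions belong to
$$\mathcal D=\{f:\ f(0)=0,\ 0\le f(y)-f(x)\le y-x\ \text{ for } 0\le x\le y\}.$$
A *layer* is a function $l_{a,b}(x)=(x-a)_+-(x-b)_+$. Let $\mathcal L_k$ consist of the functions $\sum_{j=1}^k l_{a_j,b_j}$ with $0\le a_1\le b_1\le a_2\le\dots\le b_k\le\infty$. Thus $\mathcal L_1$ is the class of limited stop-loss treaties.

Write $Y\le_{sl}Z$ if $\mathbb E(Y-d)_+\le\mathbb E(Z-d)_+$ for all $d$. Each premium principle $\pi_i$ is finite on the ceded losses, is law invariant, satisfies $\pi_i(Y)\ge\mathbb EY$, and preserves $\le_{sl}$. Our examples use the expected value principle $(1+\lambda)\mathbb EY$ with $\lambda\ge0$ and, for bounded losses, the exponential principle
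$$\pi^\theta(Y)=\theta^{-1}\log\mathbb E e^{\theta Y},\qquad\theta>0.$$
Given a budget $P\in(0,\infty]$, we call $\mathbf f\in\mathcal D^n$ *feasible* if $\sum_i\pi_i(f_i(X_i))\le P$. We assume that a feasible treaty exists.

For $t\in[0,1)$, put $q_Y(t)=\mathrm{VaR}_{1-t}(Y)=\inf\{y:\mathbb P(Y>y)\le t\}$. This function is decreasing and right-continuous; monotonicity is always meant in the weak sense. The RVaR of Cont et al. (2010) and its limiting case are
$$R_{\beta,\alpha}(Y)=\frac1\alpha\int_\beta^{\beta+\alpha}q_Y(t)\,dt,\qquad R_{\beta,0}(Y)=q_Y(\beta).$$
Throughout, $0<\beta<1$, $0\le\alpha\le1-\beta$ and $p=\alpha+\beta$. The case $\alpha=0$ is VaR. We omit $\beta=0$, which is ES.

The insurer minimizes
$$V(\mathbf f)=\sup_{\mathbf X\in\mathcal E_n(\mathbf F)}R_{\beta,\alpha}\Big(\sum_{i=1}^n\big(X_i-f_i(X_i)\big)\Big)+\sum_{i=1}^n\pi_i(f_i(X_i)).$$
Let $v$ be the infimum of $V$ over all feasible treaties, and let $v_k$ be the infimum over feasible treaties in $\mathcal L_k^n$. Finally, define
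$$\Gamma=\Big\{\boldsymbol\gamma\in[0,1]^{n+1}:\ \sum_{i=0}^n\gamma_i=p,\ \gamma_0\ge\alpha\Big\},$$
$$\bar v=\inf_{\text{feasible }\mathbf f\in\mathcal L_1^n}\ \inf_{\boldsymbol\gamma\in\Gamma}\ \sum_{i=1}^n\Big\{R_{\gamma_i,\gamma_0}\big(X_i-f_i(X_i)\big)+\pi_i(f_i(X_i))\Big\}.$$
This is the program in Theorems 1(i) and 2(i) of Fadina et al. (2025). For VaR we also allow $\gamma_0=0$, which accommodates discontinuous quantile functions. Lebesgue measure is denoted by $|\cdot|$.

## 3 Limited stop-loss for any number of risks

For non-negative integrable $Y_1,\dots,Y_n$, let $W(\mathbf Y)$ be the supremum of $R_{\beta,\alpha}(\sum_iY_i)$ over all couplings of their distributions. The convolution bound is
$$C(\mathbf Y)=\inf_{\boldsymbol\gamma\in\Gamma}\sum_{i=1}^nR_{\gamma_i,\gamma_0}(Y_i).$$
The inequality $W\le C$ is known (Embrechts et al., 2018; Blanchet et al., 2025). We need a converse without shape assumptions.

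**Proposition 1.** *For non-negative integrable risks, $W(\mathbf Y)\le C(\mathbf Y)\le2W(\mathbf Y)$.*

Applied to retained losses, this gives the first part of the following theorem.

**Theorem 1.**

*(i) In the model of Section 2, $v\le v_1\le\bar v\le2v$.*

*(ii) Fix $n\ge3$, $\beta\in(0,1)$, $P\in(0,\infty]$ and $r<2$. There are $\theta>0$, $\alpha_0>0$ and bounded marginals with continuous quantile functions such that, with $\pi^\theta$ on every line, $v_1>rv$ for all $\alpha\in[0,\alpha_0]$.*

Part (ii) concerns the true worst-case value of limited stop-loss treaties. A better aggregation formula therefore cannot extend their optimality from two risks to three. In the example, two layers on one line and no cover on the others require about half the capital of every limited stop-loss treaty.

## 4 Two risks under Range-Value-at-Risk

For two risks, the worst case is countermonotonic in the tail. This fact is classical; see Rüschendorf (1982) for VaR and Liu and Wang (2021) for the reduction to tails. We record it in the form we need and include a short proof.

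**Proposition 2.** *Let $\alpha>0$, let $Y_1,Y_2\ge0$ be integrable, and put $h(t)=q_{Y_1}(t)+q_{Y_2}(p-t)$. Then*
$$W(Y_1,Y_2)=\min_{A\subset(0,p),\ |A|=\alpha}\ \frac1\alpha\int_Ah(t)\,dt.$$

For VaR, the set $A$ is replaced by one point, and one layer per line suffices. For RVaR, the minimizing set may have many components, and each may call for its own layer. The next result gives the cost of allowing only $k$ components. Put
$$\varepsilon_k=\frac1{4k-2}.$$

**Proposition 3.** *Let $h=u+w$ on $(0,p)$, where $u,w\ge0$ are integrable, $u$ is decreasing and $w$ is increasing. For every measurable $A\subset(0,p)$ with $|A|>0$,*
$$\inf_B\int_Bh\ \le\ (1+\varepsilon_k)\int_Ah,$$
*where $B\subset(0,p)$ ranges over unions of at most $k$ intervals with $|B|=|A|$.*

The same constant governs the reinsurance problem, and it cannot be improved.

**Theorem 2.** *Let $n=2$ and $k\ge1$.*

*(i) In the model of Section 2 with $\alpha>0$, we have $v_k\le(1+\varepsilon_k)v$ and $\bar v\le\frac32v$.*

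*(ii) Fix $\beta\in(0,1)$, $P\in(0,\infty]$ and $r<1+\varepsilon_k$. For every sufficiently small $\alpha>0$, there are $\theta>0$ and finitely supported marginals such that, with $\pi^\theta$ on both lines, $v_k>rv$.*

One, two and three layers thus have the exact prices $3/2$, $7/6$ and $11/10$. Although RVaR interpolates between VaR and ES, it does not inherit the optimality of limited stop-loss from them. The largest loss is even approached as RVaR tends to VaR. This is possible because the marginals in (ii) depend on $\alpha$.

## 5 Examples with expected value premiums

The constructions above use a large $\theta$. A substantial loss also occurs with ordinary premiums and moderate parameters.

**Example 1.** Let $\alpha>0$, let $X_2$ be Bernoulli with mean $p-\alpha/2$, and let
$$q_{X_1}(t)=\mathbf 1_{\{t<p\}}+\mathbf 1_{\{t<p-\alpha/2\}}+\mathbf 1_{\{t<\alpha/2\}}.$$
Both lines have loading $\lambda$, and $P=(1+\lambda)(p+\alpha/2)$. Put $c_j=f_1(j)-f_1(j-1)$ and $d=f_2(1)$. On the intervals $(0,\alpha/2)$, $(\alpha/2,p-\alpha/2)$ and $(p-\alpha/2,p)$, the function $h$ of the retained losses equals, respectively,
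$$3-c_1-c_2-c_3,\qquad3-c_1-c_2-d,\qquad2-c_1-d.$$
The feasible treaty $f_1=l_{0,1}+l_{2,3}$, $f_2=0$ gives the values $1,2,1$. Hence $v\le1+P$.

Every feasible treaty has $c_1+c_2+d\le1+\xi$, where $\xi=\alpha/(p-\alpha/2)$. So $h\ge2-\xi$ on the middle interval. On the outer intervals, $h$ falls below $2-\xi$ by
$$D_1=(c_1+c_2+c_3-1-\xi)_+\le c_3,\qquad D_2=(c_1+d-\xi)_+\le1-c_2.$$
A single layer has $c_3=0$, $c_2=1$ or $c_1=0$, and in the last case $D_1\le c_2$. In every case $D_1+D_2\le1$, so Proposition 2 gives $v_1\ge3/2-\xi$.

For $\beta=0.01$, $\alpha=0.001$ and $\lambda=0.2$, limited stop-loss requires over 38% more capital than the optimum. If $\alpha\le\beta$, the retained losses of the two-layer treaty have $W=1$ and $C=3/2$. In particular, $n=2$ is not an equality case of the RVaR convolution bound, although it was listed as one in the March 2021 preprint of Blanchet et al. (2025).

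The need for many layers persists at every fixed pair of RVaR parameters.

**Theorem 3.** *Fix $\alpha,\beta>0$ and $\lambda\ge0$ with $(1+\lambda)p\le1$. Let $n=2$, with the expected value principle with loading $\lambda$ on both lines. For every $k\ge1$, there are finitely supported marginals and a budget such that $v>0$ and*
$$v_k\ge\Big(1+\frac{\beta}{84\,p\,k^2}\Big)v.$$

## 6 Conclusion

For general marginals, the optimality of limited stop-loss extends neither from two to three risks under VaR nor from VaR to RVaR for two risks. It is replaced by the sharp factors $2$ and $3/2$. For two risks, $k$ layers have the sharp factor $1+1/(4k-2)$, uniformly over the RVaR parameters.

Some questions remain open. At fixed $\alpha,\beta>0$, Theorems 2 and 3 only place the worst relative loss from $k$ layers between the orders $k^{-2}$ and $k^{-1}$. We have not determined the exact constant for $k\ge2$ and $n\ge3$. Smaller constants may also hold for particular marginals, such as Pareto distributions.

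## 7 Appendix

### 7.1 Proofs in Section 3

The following lemma turns intervals into layers. Its case $k=1$ is the argument in the proof of Theorem 1(i) of Fadina et al. (2025). We use the standard fact that $Y\le_{sl}Z$ if and only if $\int_0^tq_Y\le\int_0^tq_Z$ for all $t\in(0,1]$; see Föllmer and Schied (2016, Theorem 2.57).

**Lemma 1.** *Let $X\ge0$ be integrable, let $f\in\mathcal D$, and let $B\subset(0,1)$ be a union of $k$ disjoint non-degenerate intervals. There is $g\in\mathcal L_k$ with $g(X)\le_{sl}f(X)$ and $\int_Bg(q_X)\ge\int_Bf(q_X)$.*

**Proof.** Ignoring endpoints, write the intervals as $(s_j,t_j)$, where
$$1\ge t_1>s_1\ge t_2>\dots>s_k\ge t_{k+1}:=0.$$
Put $x_j=q_X(t_j)$ for $j\le k$, with $q_X(1)=0$. On $[0,x_1]$, let $g(x)=(x-x_1+f(x_1))_+$. Then $g\le f$ there, and $g(x_1)=f(x_1)$.

For $j<k$ and $c\in[f(x_j),f(x_{j+1})]$, define on $[x_j,x_{j+1}]$
$$g_c(x)=\min\Big\{f(x_j)+x-x_j,\ \max\{c,\ f(x_{j+1})+x-x_{j+1}\}\Big\}.$$
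On $[x_k,\infty)$, define $g_c(x)=\min\{f(x_k)+x-x_k,\ c\}$ for $c\in[f(x_k),\infty]$.

Each $g_c$ agrees with $f$ at the finite endpoints of its interval. Since $f\in\mathcal D$, we have $g_c\ge f$ where $f\le c$, and $g_c\le f$ where $f\ge c$. Therefore
$$\int_{t_{j+1}}^{t_j}(g_c-f)(q_X(t))\,dt$$
is non-positive at the smallest $c$ and non-negative at the largest. It is continuous in $c$ by dominated convergence. Choose $c$ to make it zero, and let $g=g_c$ on the $j$th interval.

The function $g$ has slope one on at most $k$ intervals, one around each $x_j$, and slope zero elsewhere. Hence $g\in\mathcal L_k$.

Let $D=(g-f)\circ q_X$. On each $(t_{j+1},t_j)$, the function $D$ is first non-positive and then non-negative, with integral zero. On $(t_1,1)$ it is non-positive. Thus $\int_0^tD\le0$ for all $t$, and $\int_{s_j}^{t_j}D\ge0$ for all $j$. These give the two claims. ∎

**Proof of Proposition 1.** Theorem 1 of Embrechts et al. (2018) gives
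$$R_{\gamma_1+\dots+\gamma_n,\,\gamma_0}\Big(\sum_iY_i\Big)\le\sum_iR_{\gamma_i,\gamma_0}(Y_i),\qquad\boldsymbol\gamma\in\Gamma.$$
For $\gamma_0=0$ this is the union bound. Since $\gamma_0\ge\alpha$, the left side is at least $R_{\beta,\alpha}(\sum_iY_i)$. Hence $W\le C$.

For the converse, first let $\alpha>0$ and fix $m_0>W$. Let $m$ be the smallest number with $m\ge m_0$ and $\sum_i\mathbb P(Y_i>m)\le\beta$. We choose $\gamma_1,\dots,\gamma_n$ as follows.

- If $m=m_0$, put $\gamma_i=\mathbb P(Y_i>m)$.
- If $m>m_0$, then $\sum_i\mathbb P(Y_i\ge m)\ge\beta$. Choose $\gamma_i\in[\mathbb P(Y_i>m),\mathbb P(Y_i\ge m)]$ with sum $\beta$.

Put $\gamma_0=p-\sum_{i\ge1}\gamma_i$, so that $\boldsymbol\gamma\in\Gamma$. In both cases, $q_{Y_i}\ge m$ on $(0,\gamma_i)$ and $q_{Y_i}\le m$ on $(\gamma_i,1)$.

Let $Z_i$ have the law of $q_{Y_i}(\gamma_i+\gamma_0U)$, where $U$ is uniform on $(0,1)$. Then $0\le Z_i\le m$. Couple each $Z_i$ countermonotonically with $Z_1+\dots+Z_{i-1}$. An increasing and a decreasing function, each with oscillation at most $m$, have a sum with oscillation at most $m$. By induction, $Z=\sum_iZ_i$ takes values in an interval of length $m$. Also
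$$C\le\sum_iR_{\gamma_i,\gamma_0}(Y_i)=\mathbb EZ.$$

Take disjoint events $E_0,\dots,E_n$ with probabilities $\gamma_0,\dots,\gamma_n$. For $i\ge1$, let $Y_i$ take the top $\gamma_i$ of its distribution on $E_i$. Given $E_0$, let $\mathbf Y$ have the law of $(Z_1,\dots,Z_n)$. Assign the remaining mass of each marginal arbitrarily. Then $S=\sum_iY_i$ is at least $m$ on $E_1\cup\dots\cup E_n$, and has the law of $Z$ given $E_0$.

If $Z\ge m$ almost surely, then $R_{\beta,\alpha}(S)\ge m>W$, which is impossible. So $\mathbb P(Z<m)>0$, and therefore $Z\le2m$. If $m=m_0$, this gives $C\le2m_0$. If $m>m_0$, then $\gamma_0=\alpha$ and
$$W\ge R_{\beta,\alpha}\big((S\wedge m)\mathbf 1_{E_0\cup\dots\cup E_n}\big)=\mathbb E(Z\wedge m)\ge\tfrac12\mathbb EZ.$$
Again $C\le2m_0$. Letting $m_0\downarrow W$ proves $C\le2W$.

Now let $\alpha=0$. Since $R_{\beta,1/l}\le R_{\beta,0}$, the case just proved gives, for large $l$, vectors $\boldsymbol\gamma^{l}$ with sum $\beta+1/l$ and
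$$\sum_iR_{\gamma_i^l,\gamma_0^l}(Y_i)\le2W+1/l.$$
A subsequence converges to some $\boldsymbol\gamma\in\Gamma$. If $\gamma_0>0$, each term converges to $R_{\gamma_i,\gamma_0}(Y_i)$. If $\gamma_0=0$, the $i$th term is at least $q_{Y_i}(\gamma_i^l+\gamma_0^l)$, whose lower limit is at least $q_{Y_i}(\gamma_i)$ by right-continuity. In both cases $C\le2W$. ∎

**Proof of Theorem 1.** (i) Clearly $v\le v_1$, and $v_1\le\bar v$ follows from $W\le C$.

Fix a feasible $\mathbf f$ and put $Y_i=X_i-f_i(X_i)$. Take $\boldsymbol\gamma\in\Gamma$ with $\sum_iR_{\gamma_i,\gamma_0}(Y_i)<\infty$. There are $g_i\in\mathcal L_1$ with
$$g_i(X_i)\le_{sl}f_i(X_i),\qquad R_{\gamma_i,\gamma_0}(X_i-g_i(X_i))\le R_{\gamma_i,\gamma_0}(Y_i).$$
For $\gamma_0>0$, this is Lemma 1 with $B=(\gamma_i,\gamma_i+\gamma_0)$. For $\gamma_0=0$, take $g_i=l_{a,b}$ with $a=q_{Y_i}(\gamma_i)$ and $b=q_{X_i}(\gamma_i)$; then $g_i\le f_i$, and the retained quantile at $\gamma_i$ is $a$.

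No premium increases, so $\mathbf g$ is feasible. Taking the infimum over $\boldsymbol\gamma$ and using Proposition 1 gives
$$\bar v\le C(\mathbf Y)+\sum_i\pi_i(f_i(X_i))\le2V(\mathbf f).$$

(ii) First let $n=3$. Take $\theta$ large, and put $\delta=e^{-\theta}$ and $\kappa=\theta^{-1}\log(2/\beta)$. Let $X_1^0,X_2^0$ be Bernoulli with mean $\beta-\delta$. Let $X_3^0\in\{0,1,2,3\}$ satisfy
$$\mathbb P(X_3^0\ge1)=3\delta,\qquad\mathbb P(X_3^0\ge2)=2\delta,\qquad\mathbb P(X_3^0=3)=2\delta^2.$$
Obtain $X_i\le X_i^0$ by spreading a small part of each positive atom $x$ uniformly over $(x-1,x)$, with $\mathbb P(X_i\ne X_i^0)\le\delta^2/6$. The quantile functions of the $X_i$ are continuous.

Consider $f_1=f_2=0$ and $f_3=l_{0,1}+l_{2,3}$. The retained losses are at most $1$. They are positive with probabilities at most $\beta-\delta$, $\beta-\delta$ and $2\delta$, which add up to $2\beta$. Their sum exceeds $1$ only if two of them are positive, and this has probability at most $\beta$ under every coupling. Moreover,
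$$\mathbb Ee^{\theta f_3(X_3)}\le1+3\delta e^\theta+2\delta^2e^{2\theta}=6.$$
For large $\theta$ the treaty is feasible, and $v\le1+\theta^{-1}\log6$ for every $\alpha$.

Now take any $\mathbf f$ with $f_3=l_{a,b}$. Put $T_i(x)=x-f_i(x)+\pi^\theta(f_i(X_i))$, a non-negative increasing function. For all $x$ with $\mathbb P(X_i\ge x)>0$,
$$\pi^\theta(f_i(X_i))\ge f_i(x)+\theta^{-1}\log\mathbb P(X_i\ge x).\tag{1}$$
Hence $T_1(1),T_2(1)\ge1-\kappa$ and $T_3(2)\ge1$.

Three events with probabilities $s,s,s'$, where $s'\le2s$ and $s+s'/2\le1$, can be arranged so that exactly two occur with probability $s+s'/2$ and none occurs otherwise. We apply this to $\{X_1^0=1\}$, $\{X_2^0=1\}$ and a third event.

- If $b>2$, then $T_3(1)\ge1$. Indeed, $T_3(1)=T_3(2)$ when $a\le1$, and $f_3(1)=0$ when $a>1$. Take the third event to be $\{X_3^0\ge1\}$. Two events then occur with probability $\beta+\delta/2$.
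- If $b\le2$, then $T_3(3)=T_3(2)+1\ge2$. Take the third event to be $\{X_3^0=2\}$, so that two events occur with probability $\beta-\delta^2$. Place $\{X_3^0=3\}$ outside all three events.

In both cases, $\sum_iT_i(X_i^0)\ge2-2\kappa$ with probability at least $\beta+\delta^2$. So $\sum_iT_i(X_i)\ge2-2\kappa$ with probability at least $\beta+\delta^2/2$. Thus $v_1\ge2-2\kappa$ for $0\le\alpha\le\alpha_0:=\delta^2/2$. Taking $\theta$ large proves the claim.

For $n>3$, add lines with the constant loss $\delta$. Whatever their treaties, they add $(n-3)\delta$ to $V$, and this tends to zero. ∎

### 7.2 Proofs in Section 4

**Proof of Proposition 2.** Let $U$ be uniform on $(0,1)$ and put $Y_1=q_{Y_1}(U)$. Put $Y_2=q_{Y_2}(p-U)$ if $U<p$, and $Y_2=q_{Y_2}(U)$ otherwise. Then $Y_1+Y_2\ge h(U)\mathbf 1_{\{U<p\}}$. The RVaR of the last variable is the average of $h$ over a set of measure $\alpha$ on which $h$ is smallest. So $W$ is at least the stated minimum.

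Conversely, take any coupling and write $S=Y_1+Y_2=q_S(U)$ with $U$ uniform. Put $E=\{U<p\}$ and $c=q_S(\beta)$. Then
$$\alpha R_{\beta,\alpha}(S)=\alpha c-\mathbb E[(c-S)_+\mathbf 1_E].$$
Moreover,
$$\begin{aligned}\mathbb E[(c-S)_+\mathbf 1_E]&=\int_{\mathbb R}\mathbb P(E,\ Y_1\le y,\ Y_2\le c-y)\,dy\\&\ge\int_{\mathbb R}\big(p-\mathbb P(Y_1>y)-\mathbb P(Y_2>c-y)\big)_+dy.\end{aligned}$$
The last integrand is the measure of $\{t\in(0,p):q_{Y_1}(t)\le y,\ q_{Y_2}(p-t)\le c-y\}$. The last integral therefore equals $\int_0^p(c-h)_+$, which is at least $\int_A(c-h)$. Hence $\alpha R_{\beta,\alpha}(S)\le\int_Ah$ whenever $|A|=\alpha$. ∎

**Proof of Proposition 3.** Write $\varepsilon=\varepsilon_k$. By $L^1$ approximation, we may assume that $u$ and $w$ are right-continuous step functions on $[0,p)$ with finitely many steps. Replacing $A$ by a minimizing set of the same measure, we may assume that it is a finite union of intervals $[s,t)$. Rescale so that $|A|=1$, and let $\tau:[0,1)\to A$ be the increasing measure-preserving bijection.

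We will choose $k$ points of $A$, called anchors, and slide $A$ towards them.

*Step 1: a lower bound for $\int_Ah$.* Let $h$ attain its minimum $h_*$ at $t_*$. For $c\ge h_*$, let $\mathcal C(c)$ be the set of connected components of $\{h\le c\}$. Put $\sigma(I)=|A\cap I|$.

Each component to the right of $t_*$ starts with a downward jump of $h$ across $c$. Each component to the left ends with an upward jump across $c$. The downward jumps in $(t_*,p)$ have total size at most $u(t_*)$, and the upward jumps in $(0,t_*]$ have total size at most $w(t_*)$. Consequently,
$$\int_{h_*}^\infty(\#\mathcal C(c)-1)\,dc\le u(t_*)+w(t_*)=h_*.$$
It follows that
$$\int_Ah=h_*+\int_{h_*}^\infty\Big(1-\sum_{I\in\mathcal C(c)}\sigma(I)\Big)dc\ \ge\ \int_{h_*}^\infty\sum_{I\in\mathcal C(c)}(1-\sigma(I))\,dc.\tag{2}$$

*Step 2: choice of the anchors.* Define $\Psi(0)=0$ and
$$\Psi(y)=\max_{N=0,1,2,\dots}\Big\{(1+\varepsilon)N-\frac{\varepsilon N^2}{y}\Big\},\qquad0<y\le1.$$
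Only $N\le4k-1$ matters. So $\Psi$ is continuous and increasing, and it vanishes near zero. The identity
$$(1+\varepsilon)N-\varepsilon N^2=k-\varepsilon(N-2k)(N-2k+1)$$
shows that $\Psi(1)=k$. By Cauchy–Schwarz, $(N+1)^2/(y+\sigma)\le N^2/y+1/\sigma$. Therefore
$$\Psi(y+\sigma)-\Psi(y)\ge1+\varepsilon-\varepsilon/\sigma,\qquad0\le y<y+\sigma\le1,\tag{3}$$
where the case $y=0$ follows by taking $N=1$.

Let $U$ be uniform on $(0,1)$. For $j=1,\dots,k$, put
$$y_j=\min\{y:\Psi(y)=U+j-1\},\qquad a_j=\tau(y_j).$$
The $a_j$ are the anchors. An interval $(y,y+\sigma)$ contains some $y_j$ with probability at least $\min\{1,\Psi(y+\sigma)-\Psi(y)\}$. By (3), it contains none with probability at most $\varepsilon(1-\sigma)/\sigma$.

For a component $I$, the set $\tau^{-1}(I)$ is an interval of length $\sigma(I)$. Hence
$$\sigma(I)\,\mathbb P(I\text{ contains no anchor})\le\varepsilon(1-\sigma(I)).$$
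Let $M(c)$ be the sum of $\sigma(I)$ over those $I\in\mathcal C(c)$ that contain no anchor. Summing over $I$, integrating over $c$ and using (2), we find a value of $U$ for which
$$\int_{h_*}^\infty M(c)\,dc\le\varepsilon\int_Ah.\tag{4}$$
Fix the corresponding anchors $a_1<\dots<a_k$.

*Step 3: sliding.* For $1\le j<k$, let $z_j$ maximize $h$ on $[a_j,a_{j+1}]$. Put $z_0=0$, $z_k=p$ and $A_j=A\cap[z_{j-1},z_j)$. Define
$$\varphi(t)=a_j+\tau^{-1}(t)-y_j,\qquad t\in A_j.$$
The number $|\tau^{-1}(t)-y_j|$ is the measure of the part of $A$ between $t$ and $a_j$. So $\varphi(t)$ lies between $t$ and $a_j$. Thus $\varphi$ maps $A_j$, preserving measure, onto an interval $B_j\subset[z_{j-1},z_j]$. The union $B$ of these intervals satisfies $|B|=1$ and $\int_Bh=\int_Ah\circ\varphi$.

Suppose that $t\in A_j$ lies in a component $I\in\mathcal C(c)$ that contains some anchor $a_l$. We claim that $a_j\in I$. If $l>j$, then $t\le z_j\le a_l$, so $z_j\in I$. By the choice of $z_j$, all of $[a_j,a_{j+1}]$ then lies in $I$. The case $l<j$ is the same with $z_{j-1}$. This proves the claim, and hence $\varphi(t)\in I$.

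For every $c\ge h_*$, we therefore have
$$|\{t\in A:h(\varphi(t))>c\}|\le|\{t\in A:h(t)>c\}|+M(c).$$
Integrating over $c$ and using (4) gives $\int_Bh\le(1+\varepsilon)\int_Ah$. ∎

**Proof of Theorem 2.** (i) Fix a feasible $\mathbf f$ and $\eta>0$. Let $\mathbf Y$ be the retained losses, and let $h$ be as in Proposition 2. Propositions 2 and 3 give a union $B$ of at most $k$ intervals with $|B|=\alpha$ and
$$\frac1\alpha\int_Bh\le(1+\varepsilon_k)W(\mathbf Y)+\eta.$$
Apply Lemma 1 to $(X_1,f_1,B)$ and to $(X_2,f_2,p-B)$. The resulting $\mathbf g\in\mathcal L_k^2$ increases neither premium, so it is feasible. Its function $h$ has no larger integral over $B$. By Proposition 2, $V(\mathbf g)\le(1+\varepsilon_k)V(\mathbf f)+\eta$, which proves the first claim.

For $k=1$, write $B=(\gamma_1,\gamma_1+\alpha)$, and put $\gamma_0=\alpha$ and $\gamma_2=\beta-\gamma_1$. The average over $B$ of the function $h$ of $\mathbf g$ is $\sum_iR_{\gamma_i,\gamma_0}(X_i-g_i(X_i))$. Hence $\bar v\le\frac32v$.

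(ii) Put $N=2k$, and define $\delta$ and $\theta$ by $\alpha=N\delta^N$ and $\delta=e^{-\theta}$. Then $\theta\to\infty$ as $\alpha\to0$. Assume that $2N\delta\le\beta/2$, and put $\kappa=\theta^{-1}\log(2/\beta)$. Let
$$\mathbb P(X_1=2j)=\delta^j,\qquad\mathbb P(X_1=2j-1)=\delta^N,\qquad j=1,\dots,N,$$
with the remaining mass at zero. Then $\mathbb P(X_1>0)\le\beta/2$. Write $q=q_{X_1}$, and let $X_2$ have the law of $(N-\lceil q(U)/2\rceil)\mathbf 1_{\{U<p\}}$ with $U$ uniform. Then $\mathbb P(X_2=N)\ge\beta/2$, and
$$q_{X_2}(p-t)=N-\lceil q(t)/2\rceil\quad\text{for almost every }t\in(0,p).$$

Take $f_1=\sum_{j=1}^Nl_{2j-2,\,2j-1}$ and $f_2=0$. On the support of $X_1$ we have $f_1(x)=\lceil x/2\rceil$, so $\mathbb Ee^{\theta f_1(X_1)}\le1+2N$. The function $h$ equals $N-1$ where $q$ is odd, and $N$ elsewhere. The set where $q$ is odd has measure $\alpha$. For small $\alpha$ the treaty is feasible, and
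$$v\le N-1+\theta^{-1}\log(1+2N).\tag{5}$$

Now let $f_1\in\mathcal L_k$ and $f_2\in\mathcal D$, with premiums $P_1$ and $P_2$. By (1),
$$f_2(N)\le P_2+\kappa,\qquad f_1(2j)\le P_1+j\quad(0\le j\le N).$$
Put $G(x)=f_1(x)-P_1-\lfloor x/2\rfloor$. Almost everywhere on $(0,p)$,
$$h(t)+P_1+P_2\ge N-\kappa-G(q(t)).$$
On the support of $X_1$, we have $G\le0$ at even points and $G\le1$ at odd points.

If $G(2j-1)>0$, then
$$f_1(2j-1)>P_1+j-1\ge\max\{f_1(2j-2),\ f_1(2j)-1\}.$$
So $f_1$ has slope one somewhere in $(2j-2,2j-1)$ and slope zero somewhere in $(2j-1,2j)$. Some layer must therefore end in $(2j-2,2j)$. These intervals are disjoint, so $G(2j-1)>0$ for at most $k$ values of $j$.

Each odd value has probability $\alpha/N$. Proposition 2 now gives
$$v_k\ge N-\kappa-k/N=N-\tfrac12-\kappa.$$
As $\alpha\to0$, the ratio of this bound to the bound in (5) tends to $(2k-\frac12)/(2k-1)=1+\varepsilon_k$. ∎

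### 7.3 Proof in Section 5

**Proof of Theorem 3.** Put $N=2k$, $\eta=1/(3N)$ and $g_j=(N+j)\eta\in(\frac13,\frac23]$ for $j=1,\dots,N$. Define
$$t_1=\alpha g_1,\qquad t_j=pg_j-\beta\eta\ \ (j>1),\qquad s_j=pg_j\ \ (j<N),\qquad s_N=\beta+\alpha g_N.$$
Then $0<t_1<s_1<\dots<t_N<s_N<p$, and
$$\kappa_j:=g_j-t_j/p\ge\beta\eta/p,\qquad s_j/p\ge g_j.\tag{6}$$
The set $A=(0,p)\setminus\bigcup_j(t_j,s_j)$ has measure $\alpha$, and $|A\cap(0,t_j)|=|A\cap(0,s_j)|=\alpha g_j$.

Define the marginals by
$$q_{X_1}(t)=\sum_{j=1}^N\big(\mathbf 1_{\{t<s_j\}}+\eta\mathbf 1_{\{t<t_j\}}\big),\qquad q_{X_2}(t)=(1+\eta)\sum_{j=1}^N\mathbf 1_{\{t<p-t_j\}}.$$
Without reinsurance, $h$ equals $N+\frac13$ on $A$ and $N+\frac43$ off $A$, up to finitely many points. Let the budget be $P=(1+\lambda)\mu_0$, where $\mu_0=\eta\sum_jt_j\le2p/9$.

A treaty cedes an amount $e_j\in[0,\eta]$ of the small jump of $q_{X_1}$ at $t_j$, and an amount $d_j\ge0$ of its unit jump at $s_j$. It cedes an amount $d_j'\ge0$ of the jump of $q_{X_2}$ at $p-t_j$. It is feasible exactly when
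$$\mu:=\sum_j\big(e_jt_j+d_js_j+d_j'(p-t_j)\big)\le\mu_0.$$
Since $s_j\ge p/3$ and $p-t_j\ge p/3$, feasibility implies $\sum_j(d_j+d_j')\le\frac23$. Also $\sum_je_j\le\frac13$. A feasible treaty thus lowers $h$ by at most $1$, so $A$ remains a minimizing set in Proposition 2. Hence
$$\begin{aligned}V(\mathbf f)&=N+\tfrac13-\sum_j\big((e_j+d_j)g_j+d_j'(1-g_j)\big)+(1+\lambda)\mu\\&\ge N+\tfrac13-\Big(\frac1p-1-\lambda\Big)\mu_0-\sum_je_j\kappa_j,\end{aligned}$$
where we used (6) and $(1+\lambda)p\le1$.

Equality holds when $e_j=\eta$ and $d_j=d_j'=0$ for all $j$. This treaty is therefore optimal, and $0<v\le N+\frac13\le7k/3$.

The small and unit jumps of $q_{X_1}$ alternate. A layer that cedes parts of two small jumps would cede a whole unit jump, which is infeasible. With $k$ layers, at least $N-k=k$ of the $e_j$ must therefore vanish. By (6),
$$v_k-v\ge k\eta\cdot\frac{\beta\eta}p=\frac{\beta}{36\,p\,k}.$$
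Dividing by $v\le7k/3$ completes the proof. ∎

## References

Arrow, K. J. (1963). Uncertainty and the welfare economics of medical care. *American Economic Review*, 53, 941–973.

Bäuerle, N. and Glauner, A. (2018). Optimal risk allocation in reinsurance networks. *Insurance: Mathematics and Economics*, 82, 37–47.

Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2025). Convolution bounds on quantile aggregation. *Operations Research*. arXiv:2007.09320.

Boonen, T. J., Han, X., Liu, P. and Wang, J. (2025). Pareto-optimal reinsurance under dependence uncertainty. arXiv:2512.11430.

Borch, K. (1960). An attempt to determine the optimum amount of stop-loss reinsurance. *Transactions of the 16th International Congress of Actuaries*, 597–610.

Cheung, K. C., Sung, K. C. J. and Yam, S. C. P. (2014). Risk-minimizing reinsurance protection for multivariate risks. *Journal of Risk and Insurance*, 81, 219–236.

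Chi, Y. and Tan, K. S. (2013). Optimal reinsurance with general premium principles. *Insurance: Mathematics and Economics*, 52, 180–189.

Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10, 593–606.

Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research*, 66, 936–949.

Embrechts, P., Wang, B. and Wang, R. (2015). Aggregation-robustness and model uncertainty of regulatory risk measures. *Finance and Stochastics*, 19, 763–790.

Fadina, T., Hu, J., Liu, P. and Xia, Y. (2025). Optimal reinsurance with multivariate risks and dependence uncertainty. *European Journal of Operational Research*, 321, 231–242.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance: An Introduction in Discrete Time*. Fourth edition. De Gruyter.

Hsu, W.-L. (1984). Approximation algorithms for the assembly line crew scheduling problem. *Mathematics of Operations Research*, 9, 376–383.

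Liu, F. and Wang, R. (2021). A theory for measures of tail risk. *Mathematics of Operations Research*, 46, 1109–1128.

Liu, P., Liu, Y. and Teng, H. (2025). Extended convolution bounds on the Fréchet problem: Robust risk aggregation and risk sharing. arXiv:2511.21929.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 333–354.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14, 623–632.
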